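# Duality for Generalized Channel Capacity on General Alphabets: Attainment, Gaps and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual representation of Ben-Tal and Teboulle for the Burbea–Rao capacity is extended from finite alphabets to all channels given by densities with respect to a σ-finite measure. For every continuous convex generator and every convex input constraint, the dual over measurable multipliers has no gap and is attained. No compactness, tightness or finite entropy is assumed.

For strictly convex differentiable generators with infinite slope at zero, the second dual, over output densities, also has no gap, and we determine exactly when it is attained for every channel. For the same generators and channels of bounded entropy on a finite nonatomic space, we determine when bounded multipliers always suffice. For Shannon's measure they do not.

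Finally, for $m$ inputs and finite unconstrained capacity $C^*$, some $O(m^2/\varepsilon^2)$ weighted output letters give a finite dual with error at most $\varepsilon C^*$ under all constraints at once. This order is optimal for general convex generators.

*Key words:* Channel capacity, convex duality, generalized information measure, Bregman distance, continuous alphabets.

## 1. INTRODUCTION

The capacity of a channel is defined by a maximization over input distributions. Its dual is a minimization on the output side, in which every feasible point certifies an upper bound. Ben-Tal and Teboulle [2] developed this duality for the information measure of Burbea and Rao [6], where a convex generator $\phi$ replaces $t\log t$. For finite alphabets they obtained two attained duals, one over Lagrange multipliers (their Theorem 3.1) and one over output distributions (their Corollary 3.1). They suggested, without proof, extensions to input constraints and continuous alphabets.

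For Shannon's measure the extension is due to Kemperman [13]; see also Haussler [11] and, for computation, Sutter et al. [17]. Gushchin and Zhdanov [10] treat $f$-divergences and Nakiboğlu [16] treats Rényi divergences, but these families do not cover the Burbea–Rao measures. The closest results for the latter are those of Bauschke et al. [1] on Bregman centers of compact sets in finite dimension, and of Grünwald and Dawid [9] on general decision problems. On infinite spaces, the minimax theorems of [9] need further hypotheses, such as tightness and semicontinuity, or the existence of an optimal prior.

In this paper we remove such hypotheses for the Burbea–Rao capacity and identify the parts of the finite theory that can fail. The multiplier dual survives for every continuous convex $\phi$, provided that unbounded multipliers are admitted. For generators of the kind used in [2], the dual over output densities keeps its value but may lose its minimizer. On the real line it always has one if and only if $\phi'$ increases at least logarithmically, in a uniform sense. Thus Shannon's measure lies exactly at the threshold, and the other members of the power family of [2] fall short of it. For $\phi(t)=t\log t$ our existence statements reduce to Kemperman's.

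Section 2 formulates the problem. In section 3 we prove the two dual representations (Theorems 3.1 and 3.2) and give exact criteria for attainment (Theorem 3.3) and for bounded multipliers (Theorem 3.4). Section 4 determines how many output letters a finite approximate dual needs in the worst case. Section 5 lists some remaining questions.

## 2. THE CAPACITY PROBLEM ON GENERAL ALPHABETS

The input alphabet $A$ is a measurable space. The output alphabet $B$ carries a nonzero σ-finite measure $\lambda$, and $\mathbf P$ is the set of probability densities on $B$. Integrals with no indicated measure are taken with respect to $\lambda$. A *channel* is a jointly measurable function $Q_x(b)\in[0,\infty)$ with $Q_x\in\mathbf P$ for every $x\in A$. An input distribution $p$ produces the output density $q_p=\int Q_x\,p(dx)$.

Throughout, $\phi:[0,\infty)\to\mathbb R$ is continuous and convex, with $\phi(0)=0$. Put

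$$J_p(b)=\int\phi(Q_x(b))\,p(dx)-\phi(q_p(b))\ge 0,\qquad I(p)=\int J_p .$$

For a nonempty convex set $\Gamma$ of input distributions, the generalized capacity is

$$(P_\phi)\qquad C_\phi=\sup_{p\in\Gamma}I(p)\in[0,\infty].$$

The problem is *unconstrained* if $\Gamma$ contains all input distributions.

For $v\in[-\infty,\infty)$ define, with the convention $0\cdot\infty=0$,

$$\phi^*(v)=\sup_{t\ge0}\{tv-\phi(t)\},\qquad e(t,v)=\phi(t)+\phi^*(v)-tv .$$

The function $\phi^*$ is nondecreasing and tends to $\phi^*(-\infty)=0$ as $v\to-\infty$. The function $e$ is nonnegative, and is convex and lower semicontinuous in each variable. Wherever $q_p(b)<\infty$,

$$\int e(Q_x(b),v)\,p(dx)=J_p(b)+e(q_p(b),v). \tag{2.1}$$

For $v=-\infty$ both sides vanish if $q_p(b)=0$ and are infinite otherwise.

A *multiplier* is a measurable function $v:B\to[-\infty,\infty)$. Integrating (2.1) gives

$$R(p,v):=\int\Big(\int e(Q_x,v)\Big)p(dx)=I(p)+\int e(q_p,v), \tag{2.2}$$

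a form of the familiar compensation identity (see Topsøe [18]). The dual problem is

$$(D_\phi)\qquad \inf_v h(v),\qquad h(v):=\sup_{p\in\Gamma}R(p,v).$$

By (2.2), $h\ge C_\phi$.

For finite alphabets and no constraint, the objective in [2] is $f(v)+\ell(v)$, where

$$f(v)=\inf_{\eta\in\mathbb R}\Big\{\eta+\int\phi^*(v-\eta)\Big\},\qquad \ell(v)=\sup_x\int\big(\phi(Q_x)-vQ_x\big).$$

Since $f(v)+\ell(v)=\inf_\eta h(v-\eta)$, this is the same problem. In $h$ the terms are collected in one nonnegative integrand, so $h$ remains meaningful when the separate integrals diverge.

## 3. THE DUAL PROBLEMS AND THEIR SOLUTIONS

**Theorem 3.1.** For every channel, every continuous convex $\phi$ and every nonempty convex $\Gamma$, the infimum in $(D_\phi)$ is attained, and

$$C_\phi=\min_v h(v).$$

**Proof.** We may assume $C:=C_\phi<\infty$.

*Step 1: an input of maximal support.* By σ-finiteness there are $p^1,p^2,\ldots\in\Gamma$ such that every $q_p$, $p\in\Gamma$, vanishes a.e. outside $\bigcup_i\{q_{p^i}>0\}$. Let $p^0=\sum_i2^{-i}p^i$ and $q^0=q_{p^0}$.

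Consider a mixture $p$ of $p^0$ with an element of $\Gamma$. Replacing $p^0$ by its normalized partial sums gives elements of $\Gamma$ whose functions $J$ converge a.e. to $J_p$. To see this, subtract an affine minorant from $\phi$ and use monotone convergence. Fatou's lemma gives $I(p)\le C$.

Thus adjoining $p^0$ to $\Gamma$ and taking the convex hull preserves $C$ and can only increase $h$. We therefore assume $p^0\in\Gamma$. On $\{q^0=0\}$ we set $v=-\infty$, which contributes nothing to any $R(p,v)$. Discarding this set and a null set, we may assume $0<q^0<\infty$.

*Step 2: finitely many inequalities.* Let $F\subset\Gamma$ be finite with $p^0\in F$, and let $0<\varepsilon\le1$. We claim that the convex set

$$V(F,\varepsilon)=\{v\text{ real-valued}:\ R(p,v)\le C+\varepsilon\text{ for all }p\in F\}$$

is nonempty. Let $Z\subset\mathbb R^F_+$ consist of the vectors that dominate $(R(p,v))_{p\in F}$ for some real-valued $v$. This set is convex and upward closed.

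Given a strictly positive probability vector $\theta$ on $F$, put $p'=\sum\theta_pp$, and let $v$ be the right derivative of $\phi$ at $q_{p'}$. Then $e(q_{p'},v)=0$, so (2.2) gives $\sum\theta_pR(p,v)=I(p')\le C$. Hence $Z\neq\emptyset$ and

$$\inf_{z\in Z}\theta\cdot z\le C. \tag{3.1}$$

This extends to every probability vector $\theta$, because for $0<\eta<1$ the vector $(1-\eta)\theta$ is dominated by a strictly positive probability vector. If $V(F,\varepsilon)$ were empty, separating $(C+\varepsilon,\ldots,C+\varepsilon)$ from $Z$ would contradict (3.1).

*Step 3: passage to the limit.* Let $a(t)=|\phi(t)|+|\phi(2t)|$. From $\phi^*(v)\ge\max\{0,\,2tv-\phi(2t)\}$ we get $e(t,v)\ge t|v|-a(t)$. The positive function $w=(q^0)^2/(q^0+a(q^0))$ therefore satisfies

$$w(1+|v|)\le q^0+e(q^0,v).$$

So $\rho=w\lambda$ is a finite measure, and $N(v)=\int\sqrt{1+v^2}\,d\rho$ is at most $C+2$ on every $V(F,\varepsilon)$. Put

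$$\mu=\sup_{F,\varepsilon}\ \inf_{V(F,\varepsilon)}N<\infty .$$

Choose increasing sets $F_i$ and numbers $\varepsilon_i\downarrow0$ such that $V_i=V(F_i,\varepsilon_i)$ satisfies $\inf_{V_i}N\to\mu$. Call a sequence $v_i\in V_i$ *good* if $N(v_i)\le\mu+1/i$.

If $(v_i)$ and $(v_i')$ are good, then $(v_i+v'_j)/2\in V_{\min(i,j)}$. Consequently

$$\tfrac12N(v_i)+\tfrac12N(v'_j)-N\big(\tfrac12(v_i+v'_j)\big)\to0\qquad(i,j\to\infty).$$

The integrand of this expression is nonnegative. By strict convexity, it exceeds a positive constant depending only on $M$ and $\delta$ wherever $|v_i|,|v'_j|\le M$ and $|v_i-v'_j|\ge\delta$. Also $\rho(|v_i|>M)\le(\mu+1)/M$, and likewise for $v'_j$. Hence $v_i-v'_j\to0$ in $\rho$-measure. All good sequences therefore converge in measure to the same real-valued function $\bar v$.

For any $p\in\Gamma$, the definition of $\mu$ provides a good sequence with $v_i\in V(F_i\cup\{p\},\varepsilon_i)$. Fatou's lemma along an a.e. convergent subsequence gives $R(p,\bar v)\le C$. Thus $h(\bar v)\le C$. □

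Step 3 adapts the compactness principle of Bukhvalov and Lozanovskii [5] for convex sets closed in measure. Apart from the value of the bound on $N$, the proof uses the normalization of the channel only through $\sup_x\int Q_x<\infty$. For finite alphabets in which every output letter can occur, $\bar v$ is real-valued and we recover Theorem 3.1 of [2].

Cost constraints can be moved into the objective.

**Corollary 3.1.** Let $c:A\to\mathbb R^l$ be measurable, and let $\Gamma$ consist of the $p$ for which $c$ is integrable and $\int c\,dp\le\beta$. If some $p'\in\Gamma$ satisfies all these inequalities strictly, then

$$C_\phi=\min_{\gamma\ge0,\ v}\ \sup_{x\in A}\Big\{\int e(Q_x,v)+\gamma\cdot(\beta-c(x))\Big\}.$$

**Proof.** Integration against $p\in\Gamma$ shows that each supremum is at least $C_\phi$. Suppose $C_\phi<\infty$. The affine function $R(\cdot,\bar v)$ is finite at every $p$ that integrates $c$, since a proper mixture of $p$ and $p'$ lies in $\Gamma$. The Lagrange multiplier theorem under Slater's condition gives $\gamma\ge0$ with $R(p,\bar v)+\gamma\cdot(\beta-\int c\,dp)\le C_\phi$ for all such $p$. Take point masses. □

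We now turn to the second dual. Let $\Phi$ be the class of generators that are strictly convex, differentiable on $(0,\infty)$, and satisfy $\phi'(0):=\lim_{t\downarrow0}\phi'(t)=-\infty$. It contains the generators of [2], normalized at $0$ and suitably continued beyond $t=1$. For $\phi\in\Phi$ we have $e(t,v)=0$ exactly when $v=\phi'(t)$. Define the Bregman distance and the second dual objective by

$$d(t,s)=e(t,\phi'(s)),\qquad D(q,y)=\int d(q,y),\qquad G(y)=h(\phi'(y)).$$

In the unconstrained case $G(y)=\sup_xD(Q_x,y)$.

**Theorem 3.2.** For $\phi\in\Phi$, every channel and every nonempty convex $\Gamma$,

$$C_\phi=\inf_{y\in\mathbf P}G(y). \tag{3.2}$$

If $C_\phi<\infty$, the solution of $(D_\phi)$ is unique a.e. and equals $\phi'(\bar q)$, where $\bar q\ge0$ and $\int\bar q\le1$. The infimum in (3.2) is then attained if and only if $\int\bar q=1$.

We call $\bar q$ the *center*. The proofs below use a simple consequence of σ-finiteness: if $0\le r\le z$, $\int r\le1$ and $\int z=\infty$, then some $y\in\mathbf P$ lies between $r$ and $z$.

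**Proof.** Assume $C_\phi<\infty$ and fix $\varepsilon>0$. Choose $p_i\in\Gamma$ with $\sum_i(C_\phi-I(p_i))\le\varepsilon$, and write $q_i=q_{p_i}$. For any solution $\bar v$ of $(D_\phi)$, (2.2) gives

$$\sum_i\int e(q_i,\bar v)\le\varepsilon. \tag{3.3}$$

Thus $e(q_i,\bar v)\to0$ a.e. Put $\bar q=\liminf q_i$. Fatou's lemma gives $\int\bar q\le1$, and lower semicontinuity gives $e(\bar q,\bar v)=0$. Hence $\bar v=\phi'(\bar q)$. This proves uniqueness, and shows that $\bar q$ does not depend on the sequence. Moreover $q_i\to\bar q$ a.e., since $d(\cdot,s)$ is convex and vanishes only at $s$.

It remains to prove (3.2) when $\int\bar q<1$. Let $\psi(s)=\phi^*(\phi'(s))=s\phi'(s)-\phi(s)$, a nondecreasing function. For $0\le s\le u$ and $t\ge0$,

$$d(t,u)\le d(t,s)+\psi(u)-\psi(s),\qquad \psi(u)-\psi(s)\le d(2u,s). \tag{3.4}$$

The first inequality follows from $d(t,s)=\phi(t)+\psi(s)-t\phi'(s)$. The second is trivial for $s=0$, and for $s>0$ it follows from the identity

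$$d(2u,s)=\psi(u)-\psi(s)+2d(u,s)+d(2u,u).$$

Let $z=\max\{\bar q,\frac12\sup_iq_i\}$. At almost every point where $z>\bar q$ the supremum is attained, so (3.3) and (3.4) yield $\int(\psi(z)-\psi(\bar q))\le\varepsilon$.

The function $z$ is not integrable, for otherwise dominated convergence would give $\int\bar q=1$. Choose $y\in\mathbf P$ with $\bar q\le y\le z$. The first inequality in (3.4) gives $G(y)\le C_\phi+\varepsilon$. □

Limits that lose mass are known in maximum entropy problems; see Borwein and Lewis [3] and the generalized minimizers of Csiszár and Matúš [7]. The next result describes exactly which such limits arise as centers. For an integrable $r\ge0$ put

$$r_\varepsilon(b)=\sup\{t\ge0:\ \phi'(t)\le\phi'(r(b))+\varepsilon\}\in[0,\infty].$$

Call $r$ *critical* if $\int r_\varepsilon=\infty$ for every $\varepsilon>0$.

**Theorem 3.3.** Let $\phi\in\Phi$, $r\ge0$ and $\int r<1$. Then $r$ is the center of some problem of finite capacity on $(B,\lambda)$ if and only if $r$ is critical. The problem can be chosen unconstrained, with countably many inputs.

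**Proof.** Suppose that $r$ is a center and that some $r_\varepsilon$ is integrable. Take $q_i$ as in the preceding proof. Since $d(t,r)\ge\varepsilon(t-r_\varepsilon)_+$, we have $\int(q_i-r_\varepsilon)_+\to0$. Dominated convergence gives $\int\min(q_i,r_\varepsilon)\to\int r$. Adding these limits gives $\int r=1$, a contradiction.

Conversely, let $r$ be critical. Then $\{r>0\}$ is neither null nor a single atom. It therefore contains disjoint sets $E_1,E_2$ of finite positive measure on which $r$ lies between two positive constants. Put

$$E=E_1\cup E_2,\qquad u=\frac{1_{E_1}}{\lambda(E_1)}-\frac{1_{E_2}}{\lambda(E_2)},\qquad \kappa(s)=D(r+su,r).$$

Near $0$ the function $\kappa$ is finite, continuous and convex, and vanishes only at $0$. In this neighborhood choose $s_-<0<s_+$ with $\kappa(s_-)=\kappa(s_+)=:\kappa_0>0$.

For small $\varepsilon$ the function $r_\varepsilon$ is bounded on $E$. Hence $\int_{B\setminus E}r_\varepsilon=\infty$ for all $\varepsilon>0$. For each $i\ge1$ we can thus choose $y_i\in\mathbf P$ with $y_i=r$ on $E$ and $r\le y_i\le r_{\kappa_0/i}$ elsewhere. The inequality $d(t,s)\le(t-s)(\phi'(t)-\phi'(s))$ gives $D(y_i,r)\le\kappa_0/i$.

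Define the channel by $Q_{i,\pm}=y_i+(1-1/i)s_\pm u$. Then

$$D(Q_{i,\pm},r)=D(y_i,r)+\kappa\big((1-1/i)s_\pm\big)\le\kappa_0 ,$$

so $G(r)\le\kappa_0$. A suitable mixture $p_i$ of the two inputs $(i,\pm)$ has output $y_i$. By (2.2), $I(p_i)$ is an average of the two numbers $\kappa((1-1/i)s_\pm)$, and so tends to $\kappa_0$. Therefore $C_\phi=G(r)=\kappa_0$, and $r$ is the center. □

For the usual alphabets this becomes a growth condition on $\phi$. Consider

$$(L_0)\qquad\liminf_{t\to0}\,[\phi'(Kt)-\phi'(t)]>0\ \text{ for some }K>1,$$

$$(L_\infty)\qquad\liminf_{t\to\infty}\,[\phi'(Kt)-\phi'(t)]>0\ \text{ for some }K>1 .$$

A condition like $(L_\infty)$ also governs the normalization of deformed exponential families; see Vigelis et al. [20].

**Corollary 3.2.** Let $\phi\in\Phi$. The infimum in (3.2) is attained for all channels and constraints on $(B,\lambda)$ if and only if no integrable function is critical. Conditions $(L_0)$ and $(L_\infty)$ together are sufficient for every $\lambda$. The necessary and sufficient condition is:

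(i) $(L_0)$, for counting measure on a countably infinite set;

(ii) $(L_\infty)$, for a finite nonatomic measure;

(iii) both, for an infinite nonatomic measure.

When attainment fails, the mass of the center can be arbitrarily small.

**Proof.** A critical $r$ stays critical when it is replaced by $0$ on $\{1/k\le r\le k\}$, since this set has finite measure and $r_\varepsilon$ is bounded on it for small $\varepsilon$. The remaining mass tends to $0$ as $k\to\infty$. With Theorem 3.3, this proves the first and last assertions.

The function $\phi'(Kt)-\phi'(t)$ is continuous and positive. Under both conditions, for large $K$, it is bounded below by some $\varepsilon>0$, and so $r_\varepsilon\le Kr$. In case (i) an integrable $r$ is bounded, so $(L_0)$ alone gives this estimate. In case (ii), $(L_\infty)$ gives $r_\varepsilon\le K\max(r,1)$, which is integrable.

If a required condition fails, choose $t_i$ with $\phi'(2^it_i)-\phi'(t_i)\le1/i$. When $(L_\infty)$ fails, take the $t_i$ so large that there are disjoint sets $E_i$ of measure $2^{-i}/t_i$. When $(L_0)$ fails, take $t_i\le2^{-i}$ and disjoint sets $E_i$ of measure $\lceil2^{-i}/t_i\rceil$. In both cases $r=\sum t_i1_{E_i}$ is integrable, while $\int_{E_i}r_\varepsilon\ge1$ for all $i\ge1/\varepsilon$. So $r$ is critical. □

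The constraint $q=q_p$ is an equation in $L^1$, so it is natural to ask whether multipliers in $L^\infty$ suffice. Say that a channel has *bounded entropy* if $\Lambda:=\sup_x\int|\phi(Q_x)|<\infty$.

**Theorem 3.4.** Let $\phi\in\Phi$, and let $\lambda$ be finite and nonatomic. The equality $C_\phi=\inf_{v\in L^\infty}h(v)$ holds for all channels of bounded entropy and all $\Gamma$ if and only if either $\phi'(\infty)<\infty$, or there are $K>1$ and $s_0>0$ such that

$$t\ge s\ge s_0,\quad\phi(t)\ge K\phi(s)\quad\Longrightarrow\quad\phi'(t)\ge2\phi'(s). \tag{3.5}$$

**Proof.** *Sufficiency.* The constant multiplier $\phi'(1)$ shows that $C_\phi<\infty$. Replacing $v$ by $\max(v,-M)$ increases $h$ by at most $\lambda(B)\phi^*(-M)$, which tends to $0$. It is therefore enough to approach $C_\phi$ with multipliers bounded above. If $\phi'(\infty)<\infty$, then $\bar v=\phi'(\bar q)$ is such a multiplier.

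Suppose instead that $\phi'(\infty)=\infty$ and that (3.5) holds. Enlarge $s_0$ so that $\phi$ and $\phi'$ are positive on $[s_0,\infty)$. For $s\ge s_0$ let $T_s(t)=\phi(s)+\phi'(s)(t-s)$. We claim that for all $t\ge0$ and $j\ge1$,

$$T_s(t)\le K^j\phi(s)+2^{-j}|\phi(t)|. \tag{3.6}$$

Choose $t_j\ge s$ with $\phi(t_j)=K^j\phi(s)$. Iterating (3.5) gives $\phi'(t_j)\ge2^j\phi'(s)$. For $t\le t_j$ we have $T_s(t)\le T_s(t_j)\le\phi(t_j)$. For $t>t_j$ the additional term $\phi'(s)(t-t_j)$ is at most $2^{-j}\phi(t)$. This proves (3.6).

For $M\ge s_0$, let $v^M$ equal $0$ on $\{\bar q>M\}$ and $\bar v$ elsewhere. Since $e(t,0)-d(t,s)=\phi^*(0)+T_s(t)$,

$$h(v^M)\le C_\phi+\int_{\{\bar q>M\}}\big(\phi^*(0)+K^j\phi(\bar q)\big)+2^{-j}\Lambda .$$

Jensen's inequality and Fatou's lemma give $\int\phi(\bar q)_+\le\Lambda$. Let $M\to\infty$ and then $j\to\infty$.

*Necessity.* Suppose that $\phi'(\infty)=\infty$ and that (3.5) fails. There are $t_i\ge s_i\ge1$, with $s_i$ as large as we please, such that $\phi(t_i)\ge2^i\phi(s_i)>0$ and $\phi'(t_i)<2\phi'(s_i)$. Then $\phi(t_i)-\phi(s_i)\le2\phi'(s_i)(t_i-s_i)$, so

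$$d(t_i,s_i)\le\tfrac12\phi(t_i).$$

Since $\phi(t)/t\to\infty$, we can make $\delta=\sum_it_i/\phi(t_i)$ arbitrarily small. Choose disjoint sets $E_i$, $i\ge1$, of measure $1/\phi(t_i)$. Let $E_0$ be the rest of $B$, and put $\tau=1/\lambda(E_0)$.

Let $y$ equal $s_j$ on each $E_j$, $j\ge1$, and $\tau$ on $E_0$. Obtain $Q_i\in\mathbf P$ from $y$ by using the value $t_i$ on $E_i$ and a normalizing constant $\tau_i\in[(1-\delta)\tau,\tau]$ on $E_0$. This channel has bounded entropy. For small $\delta$ its unconstrained capacity satisfies

$$C_\phi\le\sup_iD(Q_i,y)\le\tfrac12+\lambda(E_0)\sup_id(\tau_i,\tau)\le\tfrac34 .$$

On the other hand, every bounded $v$ satisfies

$$h(v)\ge\int_{E_i}e(t_i,v)\ge1-\|v\|_\infty\,t_i/\phi(t_i)\to1 .\qquad\square$$

**Example 3.1.** Consider the family of [2], namely $\phi_\alpha(t)=(t-t^\alpha)/(1-\alpha)$ for $0<\alpha<1$, and $\phi_1(t)=t\log t$.

For $\alpha<1$, condition $(L_0)$ holds and $\phi_\alpha'(\infty)<\infty$. So (3.2) is always attained for counting measure. On $(0,1)$ it need not be attained, although bounded multipliers give the right value for channels of bounded entropy.

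For $\alpha=1$, (3.2) is attained on every space. However, (3.5) fails, so bounded multipliers can leave a gap on $(0,1)$. Thus no member of the family has both properties on $(0,1)$.

Superlinear growth alone does not ensure attainment: if $\phi'(t)=\log\log t$ for large $t$, then $(L_\infty)$ fails.

## 4. BOUNDS FOR $C_\phi$ FROM A FINITE DUAL

Let $A=\{1,\ldots,m\}$, let $\phi$ again be any continuous convex generator, and write $C^*$ for the unconstrained capacity. Problem $(D_\phi)$ has one variable for each output letter. We use its solution to select a small set of letters that serves for all constraints.

The selection is by importance sampling, as in Langberg and Schulman [14]. The general bound of Li, Long and Srinivasan [15] would cost an extra factor $\log m$, which we avoid by grouping the input distributions under common envelopes.

We need two facts about empirical measures. Let $P_n$ be the empirical measure of $n$ independent samples from $P$. Let $\mathcal G$ be a countable class of measurable functions with $0\le g\le F\le1$, whose subgraphs have Vapnik–Chervonenkis dimension at most $V\ge1$. Put $Z=\sup_{\mathcal G}|P_ng-Pg|$. Then, for an absolute constant $K$ and all $x>0$,

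$$\mathbb EZ\le K\sqrt{V\,PF^2/n},\qquad \Pr\Big\{Z>2\,\mathbb EZ+\sqrt{2x\,PF^2/n}+2x/n\Big\}\le e^{-x}. \tag{4.1}$$

The first inequality follows from [19, Theorems 2.6.7 and 2.14.1]. The second is Talagrand's inequality in the form given by Bousquet [4].

**Theorem 4.1.** Suppose $C^*<\infty$ and $0<\varepsilon\le1$. There are $n\le K_0m^2/\varepsilon^2$ letters $b_k\in B$ and weights $w_k>0$, where $K_0$ is an absolute constant, such that

$$\Big|I(p)-\sum_{k=1}^nw_kJ_p(b_k)\Big|\le\varepsilon C^*\quad\text{for every input distribution }p. \tag{4.2}$$

Consequently, for every nonempty convex $\Gamma$, the capacity $C_\phi$ is within $\varepsilon C^*$ of

$$\min_{v\in[-\infty,\infty)^n}\Big\{\sum_kw_k\phi^*(v_k)+\sup_{p\in\Gamma}\sum_{j,k}p_jw_k\big[\phi(Q_j(b_k))-v_kQ_j(b_k)\big]\Big\}. \tag{4.3}$$

**Proof.** If $C^*=0$, no letters are needed. Otherwise let $\bar v$ solve the unconstrained dual. Put $e_j=e(Q_j,\bar v)$ and $\sigma=\sum_je_j$, so that $\int e_j\le C^*$.

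Let $P$ have density $\sigma/(mC^*)$ on $\{0<\sigma<\infty\}$. Place its remaining mass at an extra point, where all the functions below are set to zero. Define

$$g_p=e(q_p,\bar v)/\sigma,\qquad \bar g_p=\sum_jp_je_j/\sigma .$$

By (2.1), $0\le g_p\le\bar g_p$ and $J_p=\sigma(\bar g_p-g_p)$. Also $J_p=0$ where $\sigma=0$. Hence $I(p)=mC^*P(\bar g_p-g_p)$. Since $J_p\le\sigma$ is continuous in $p$, it suffices to prove (4.2) for rational $p$.

Group these $p$ according to the vector $\pi=(\lceil mp_j\rceil/m)_j$. There are at most $\binom{3m}{m}\le8^m$ groups. In each group the functions $g_p,\bar g_p$ have the envelope

$$F_\pi=\sum_j\pi_je_j/\sigma\le1,\qquad PF_\pi^2\le PF_\pi\le2/m .$$

Their subgraphs have dimension $V=O(m)$. Indeed, for fixed $(b,t)$, the condition $g_p(b)\le t$ says that the linear function $q_p(b)$ of $p$ lies in an interval, and $\bar g_p(b)\le t$ is a linear inequality. For $N\ge m$, any $2N$ affine functions on $\mathbb R^m$ have at most $(K_1N/m)^m$ sign patterns, with $K_1$ absolute. Shattering $N$ points thus requires $2^N\le2(K_1N/m)^m$, which forces $N=O(m)$.

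Apply (4.1) to each group with $x=3m$ and $n\ge m^2$. Since $8^me^{-3m}<1$, some sample has $Z\le K_2/\sqrt n$ in all groups, with $K_2$ absolute. Discard any copies of the extra point, and give each sampled letter the weight $w_k=mC^*/(n\sigma(b_k))$. The error in (4.2) is at most $2K_2mC^*/\sqrt n$, which proves the first assertion.

Finally, apply Theorem 3.1 to the finite space of sampled letters with masses $w_k$. As noted after its proof, normalization is not required. It shows that (4.3) equals $\sup_{p\in\Gamma}\sum_kw_kJ_p(b_k)$. □

The order $m^2/\varepsilon^2$ in (4.2) cannot be lowered. The proof uses the random sign argument of discrepancy theory (compare Erdős and Spencer [8]).

**Theorem 4.2.** Let $\phi(t)=(t-1)_+$, $m=3k$ and $k^{-1/2}\le\varepsilon\le1/32$. There is a channel with $m$ inputs and finitely many outputs for which (4.2) requires $n\ge m^2/(780\varepsilon)^2$.

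**Proof.** Split the inputs into sets $A_1,A_2,A_3$ of size $k$. Let $\lambda$ be the uniform probability on $B=A_1\times A_2\times A_3\times\{+,-\}$, and put

$$Q_x(i,j,l,\pm)=1\pm\big(m^{-1}1_{x=i}-1_{x\in\{j,l\}}\big).$$

Then $Q_x\in\mathbf P$ and $J_p(i,j,l,\pm)=\min(p_i/m,\ p_j+p_l)$. In particular $C^*\le1/(mk)$.

Suppose that (4.2) holds, and fix $i\in A_1$. Let $\omega_{jl}$ be $k^3$ times the total weight of the two letters $(i,j,l,\pm)$. Let $n_i$ be the number of nonzero entries of the matrix $\omega$.

For a nonempty $T\subset A_2\cup A_3$, let $p$ put mass $1/2$ on $i$ and spread the rest uniformly over $T$. Then $J_p=1/(2m)$ on the letters $(i,j,l,\pm)$ for which $\{j,l\}$ meets $T$, and $J_p=0$ on all other letters. Thus

$$\Big|\sum_{\{j,l\}\cap T\ne\emptyset}(\omega_{jl}-1)\Big|\le2\varepsilon k^2 .$$

Taking complements, the sum of $\omega_{jl}-1$ over any rectangle has absolute value at most $4\varepsilon k^2$. Therefore $|\sum(\omega_{jl}-1)\xi_j\zeta_l|\le16\varepsilon k^2$ for all sign vectors $\xi,\zeta$. Choose $\zeta$ at random and then $\xi$ optimally. Khinchin's inequality $\mathbb E|\sum a_l\zeta_l|\ge\frac12\|a\|_2$ gives, for the rows $\omega_j$,

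$$\sum_j\|\omega_j-\mathbf 1\|_2\le32\varepsilon k^2 .$$

By the rectangle bound, at most $8\varepsilon k\le k/4$ rows have sum below $k/2$. At most $k/4$ rows have more than $4n_i/k$ nonzero entries. At least $k/2$ rows remain, and one of them has $\|\omega_j-\mathbf 1\|_2\le64\varepsilon k$. For this row the Cauchy–Schwarz inequality yields

$$k/2\le\sqrt{4n_i/k}\,\big(64\varepsilon k+\sqrt k\big)\le130\,\varepsilon\sqrt{kn_i}.$$

Hence $n_i\ge k/(260\varepsilon)^2$. Summing over $i\in A_1$ completes the proof. □

## 5. CONCLUSIONS AND EXTENSIONS

The multiplier dual of [2] holds, with attainment, for all channels given by densities, all continuous convex generators and all convex input constraints. For $\phi\in\Phi$ the dual over output densities has the same value. Two features of the finite theory can be lost: the center may have mass less than one, and bounded multipliers may leave a gap. Theorem 3.3 characterizes the first failure on every σ-finite space. Theorem 3.4 characterizes the second for channels of bounded entropy on finite nonatomic spaces.

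Two questions remain. First, the lower bound of Theorem 4.2 uses a piecewise linear generator, and particular generators may need fewer letters. Jambulapati et al. [12] obtain sparsifiers of nearly linear size for losses with additional regularity, and we have not determined the exact order for the family $\phi_\alpha$. Second, our arguments rest on the pointwise identity (2.1). We do not know whether the criteria of section 3 persist for general trace functions of density operators.
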